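# A Full Large Deviation Principle for Minimum Hellinger Distance and Related Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vidyashankar and Collamore bounded the rare event probabilities of minimum Hellinger distance estimators from above and below, for smooth families on a compact parameter set and under equicontinuity and curvature conditions. Their two bounds are not known to agree in general. We prove a full large deviation principle with a good rate function. The family must be identifiable, continuously parametrized, compact up to loss of mass, and compatible with the support of the true density; the bandwidth obeys the usual conditions for $L_1$ consistency. Neither smoothness nor uniqueness of the minimizer is needed. The model may be misspecified, noncompact or nonparametric, and Hellinger distance may be replaced by any bounded, strictly convex Csiszár divergence. For Hellinger distance, the rate is given by a Chernoff-type formula involving the Lambert function. In smooth nondegenerate models it equals the exponent of the earlier upper bound near the limit of the estimator. Farther away the two can differ: in the standard normal location model, the rate is $1+\log(|\theta|^2/2)+o(1)$ as $|\theta|\to\infty$, while the earlier exponent tends to zero.

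**Keywords:** Hellinger distance; large deviation principle; minimum divergence estimation; kernel density estimator; Lyapunov convexity

## 1. Introduction

Minimum divergence estimators combine first-order efficiency with resistance to outliers [1,2]. How often they make a large error is a question that the central limit theorem cannot answer. The purpose of this paper is to answer it on the exponential scale.

Let $X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^m$ with density $g$, and let $\mathfrak F=\{f_\theta:\theta\in\Theta\}$ be a family of densities, which need not contain $g$. Put $s_\theta=\sqrt{f_\theta}$ and

$$g_n(x)=\frac1{nb_n^m}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big).$$

The minimum Hellinger distance estimator (MHDE) $\hat\theta_n$ maximizes the affinity $\mathscr A_n(\theta)=\int s_\theta\sqrt{g_n}$.

Large deviations of maximum likelihood estimators and M-estimators are treated in [4–7]. For the MHDE, the closest work is that of Vidyashankar and Collamore [3]. They take $m=1$ and a compact convex $\Theta\subset\mathbb R^d$, and study

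$$\Lambda_\theta(\alpha)=\lim_{n\to\infty}\frac1n\log \mathbf E_g\,e^{n\langle\alpha,\nabla\mathscr A_n(\theta)\rangle},\qquad \Lambda^*_\theta(0)=-\inf_{\alpha}\Lambda_\theta(\alpha).\tag{1}$$

Their main result ([3], Theorem 3) is an upper bound with exponent $\Lambda_\theta^*(0)$, together with a lower bound whose exponent depends on the open set and on the range of $\nabla\Lambda_\theta$. They identify the two exponents when $\Lambda_\theta$ is differentiable, and note that otherwise the lower bound is not known to be nontrivial. Their hypotheses include three derivatives in $\theta$, an equicontinuous ambient class of densities, and a Hessian that is uniformly definite over that class and over $\Theta$. Other divergences and noncompact parameter spaces are listed there as open problems.

A later conference abstract [8] announces work on general divergences and Bahadur efficiency. For a scalar parameter, it expresses the exponent of a one-sided tail as an infimum of Kullback–Leibler information. We have not seen a full text, and we claim no priority for that representation or for local efficiency.

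Under the hypotheses of Section 2, we obtain the following.

- Theorem 1 is a full large deviation principle for every bounded, strictly convex divergence. It uses no derivatives, equicontinuity or curvature, and it covers noncompact and infinite-dimensional models.
- Theorem 2 gives a formula for the rate that involves no optimization over densities.
- Theorem 3 shows that the rate of the MHDE is at least $\Lambda_\theta^*(0)$ at interior points where the model is differentiable. Equality holds near the limit of the estimator in smooth nondegenerate models.
- Theorem 4 shows that equality fails in the normal location model, where the rate grows logarithmically.

### 1.1. Large Deviations

**Definition 1.** *Random elements $Y_n$ of a metric space satisfy the large deviation principle (LDP) with good rate function $I\ge0$ if the sets $\{I\le r\}$ are compact and, for all closed $F$ and open $G$,*

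$$\limsup_{n}\frac1n\log \mathbf P(Y_n\in F)\le-\inf_FI,\qquad \liminf_{n}\frac1n\log \mathbf P(Y_n\in G)\ge-\inf_GI.$$

Write $\mathrm{KL}(p,q)=\int p\log(p/q)$, with the value $\infty$ unless $p\ll q$. We use three standard facts about probability densities. First, $\mathrm{KL}$ does not increase when one Markov kernel is applied to both arguments. Second, it dominates both $\frac12\|p-q\|_1^2$ and $\|\sqrt p-\sqrt q\|_2^2$. Third, $\int\psi p\le \mathrm{KL}(p,q)+\log\int e^\psi q$ for bounded $\psi$. Taking $\psi=L\chi$, where $0\le\chi\le1$ and $L>0$, gives

$$\int\chi p\le\frac1L\Big(\mathrm{KL}(p,q)+e^L\int\chi q\Big).\tag{2}$$

We also need Lyapunov's convexity theorem ([9], Theorem 5.5), in the following form.

**Lemma 1** (Lyapunov). *If $\psi_1,\dots,\psi_k\in L_1(\mathbb R^m)$ and $\pi\in[0,1]$, there is a Borel set $B$ with $\int_B\psi_j=\pi\int\psi_j$ for all $j$.*

Suppose that $F_j(x,u_0(x))$ and $F_j(x,u_1(x))$ are integrable for $j\le k$. By Lemma 1, some *splice* $u=u_01_{B^c}+u_11_B$ satisfies

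$$\int F_j(x,u)\,dx=(1-\pi)\int F_j(x,u_0)\,dx+\pi\int F_j(x,u_1)\,dx,\qquad j\le k.\tag{3}$$

This way of convexifying integral functionals is classical in optimization; see [10].

### 1.2. Minimum Divergence Estimators and Large Deviations

Large deviations of $g_n$ in $L_1$ were studied in [11–13]. The LDP holds in the weak topology, in which the affinity is not continuous. The affinity is continuous in norm, but the level sets of $\mathrm{KL}(\cdot,g)$ are not norm compact. In [3] this conflict is resolved by assuming equicontinuity.

We proceed differently. Outside an event of probability $e^{-nr+o(n)}$, the estimator $g_n$ is close in norm to the level set $\{\mathrm{KL}(\cdot,g)\le r\}$. Compactness is then needed only for the model.

A second difficulty is that the cheapest way to make $\theta$ a maximizer may create a tie with a distant parameter. The estimating equation cannot detect this, and the maximizer is discontinuous at such a density. We break the tie at arbitrarily small cost by splicing in a small proportion of $f_\theta$. Splicing also supplies the convexity behind the formula for the rate.

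Section 2 states the results, Section 3 proves them, and Section 4 discusses their limits.

## 2. Notation, Assumptions, and Main Results

Let $\mathscr D$ be the set of probability densities on $\mathbb R^m$, with the $L_1$ metric. Put

$$S=\{g>0\},\qquad \mathscr D_r=\{p\in\mathscr D:\mathrm{KL}(p,g)\le r\}.$$

Fix a continuous, strictly concave $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$, $\gamma(1)=1$ and $\gamma(y)/y\to0$ as $y\to\infty$. For nonnegative integrable $u,v$, define

$$\mathscr A(u,v)=\int M(u(x),v(x))\,dx,\qquad M(y,z)=z\gamma(y/z),\quad M(y,0)=0.$$

The *Hellinger case* is $\gamma(y)=\sqrt y$.

More generally, consider a Csiszár divergence $\int f\varphi(p/f)$, where $\varphi$ is strictly convex, $\varphi(1)=0$, and both $\varphi(0)=\varphi(0+)$ and $\varphi'(\infty)$ are finite. It is a positive multiple of $1-\mathscr A(p,f)$, with $\gamma(y)$ proportional to $\varphi(0)+\varphi'(\infty)y-\varphi(y)$. Examples are the power divergences of order in $(0,1)$, the Jensen–Shannon divergence, and the negative exponential disparity.

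Set

$$\Delta(p,\theta)=\sup_{t\in\Theta}\mathscr A(p,f_t)-\mathscr A(p,f_\theta).$$

Throughout, $\hat\theta_n$ is any measurable estimator satisfying $\Delta(g_n,\hat\theta_n)\le\epsilon_n$ for some constants $\epsilon_n\to0$. Exact maximizers qualify, with any measurable rule for ties.

**Hypothesis 1.** *$\Theta$ is a metric space, and $\theta\mapsto f_\theta$ is a homeomorphism onto $\mathfrak F\subset\mathscr D$.*

**Hypothesis 2.** *Every sequence in $\mathfrak F$ has a subsequence converging almost everywhere to $cf$, for some $c\in[0,1]$ and $f\in\mathfrak F$.*

**Hypothesis 3.** *Each $f_\theta$ vanishes almost everywhere off $S$. If $\Theta$ is not compact, then in addition $\int_Bg=0$ whenever $\int_Bf_\theta=0$ for all $\theta$.*

**Hypothesis 4.** *$K$ is a probability density. The bandwidth $b_n$ may depend measurably on $X_1,\dots,X_n$, and $\underline b_n\le b_n\le\bar b_n$ for positive constants with $\bar b_n\to0$ and $n\underline b_n^m\to\infty$.*

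Hypotheses 1 and 2 hold if $\Theta$ is compact and $\theta\mapsto f_\theta$ is injective and $L_1$-continuous. By Scheffé's theorem, they therefore follow from the first three hypotheses of [3]. Hypothesis 3 holds if $g$ and all the $f_\theta$ are positive on the same set, which is how we read the use of a single support in [3].

Hypothesis 2 also holds for many noncompact families.

- *Location and location–scale families of any density.* When the parameter leaves every compact set, the density tends to zero locally in measure.
- *Normal mixtures with at most $k$ components and unrestricted parameters.* Along a subsequence, each component tends almost everywhere to a normal density or to zero.
- *All nonincreasing densities on $(0,\infty)$.* This follows from Helly's selection theorem.

In the last two examples we take $\Theta=\mathfrak F$. Hypothesis 3 holds if $S=\mathbb R^m$ in the first two examples and if $S=(0,\infty)$ in the third.

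We begin with an auxiliary result on $g_n$. For deterministic bandwidths, part (ii) and local versions of part (i) are known [12,13]. The proof of (i) builds on Devroye's approximation of a kernel estimator on a finer grid [14] and on the method of types with $o(n)$ cells [15,16].

**Proposition 1.** *Assume Hypothesis 4. For all $r\ge0$, $\eta>0$ and $p\in\mathscr D$,*

$$\text{(i)}\quad\limsup_n\frac1n\log \mathbf P_g\big(\operatorname{dist}(g_n,\mathscr D_r)>\eta\big)\le-r,$$

$$\text{(ii)}\quad\liminf_n\frac1n\log \mathbf P_g\big(\|g_n-p\|_1<\eta\big)\ge-\mathrm{KL}(p,g).$$

Our main result is the following.

**Theorem 1.** *Assume Hypotheses 1–4. Then $\{\hat\theta_n\}$ satisfies the LDP in $\Theta$ with the good rate function*

$$I(\theta)=\lim_{\delta\downarrow0}\ \inf\{\mathrm{KL}(p,g):p\in\mathscr D,\ \Delta(p,\theta)\le\delta\}.\tag{4}$$

*Moreover, $I(\theta)\le\mathrm{KL}(f_\theta,g)$, and $I(\theta)=0$ if and only if $\Delta(g,\theta)=0$.*

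In particular, the rate does not depend on the kernel, the bandwidth, or the rule for ties.

**Remark 1.** Neither Hypothesis 2 nor Hypothesis 3 can simply be omitted.

If $S=\mathbb R^m$ and $\mathfrak F=\mathscr D$, the exact estimator is $g_n$. By Proposition 1(ii), an LDP with a good rate function would make $\mathscr D_r$ relatively compact in norm. This is false for $r>0$.

For Hypothesis 3, take $g=f_0=1_{[0,1]}$ and $f_j=2\cdot1_{[0,1/4]}+\frac121_{[j+1,j+2]}$ for $j=1,2$, and let $K$ have compact support. For large $n$, the densities $f_1$ and $f_2$ are always tied. In the Hellinger case both beat $f_0$ when $g_n$ is near $4\cdot1_{[0,1/4]}$, an event of probability at least $4^{-n+o(n)}$. An estimator that resolves the tie by the parity of $n$ satisfies no LDP.

We next evaluate (4). For a finite, finitely supported measure $\nu\ge0$ on $\Theta$, let

$$\Phi_{\theta,\nu}(x,y)=\int\big[M(y,f_\theta(x))-M(y,f_t(x))\big]\,\nu(dt).$$

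For the Hellinger case, let $\mathscr C_\theta\subset L_2$ be the cone of finite nonnegative combinations of the functions $s_\theta-s_t$, $t\in\Theta$. Let $W$ be the principal branch of the Lambert function, so that $W(y)e^{W(y)}=y$. Define

$$\Psi(y)=\begin{cases}\big(1+2W(y/4)\big)e^{2W(y/4)},&y\ge-2e^{-1/2},\\0,&y<-2e^{-1/2},\end{cases}\qquad Z(h)=\int_S\Psi\Big(\frac h{\sqrt g}\Big)g.$$

**Theorem 2.** *Under Hypotheses 1–3,*

$$I(\theta)=\sup_{\nu}\ \sup_{\kappa\in\mathbb R}\Big\{\kappa-\int_S\sup_{y\ge0}\Big[\Phi_{\theta,\nu}(x,y)+\kappa y-y\log\frac y{g(x)}\Big]dx\Big\}.\tag{5}$$

*In the Hellinger case this becomes*

$$I(\theta)=-\log\inf_{h\in\mathscr C_\theta}Z(h).\tag{6}$$

Formula (6) is Chernoff's formula with $\Psi$ in place of the exponential function. It allows a direct comparison with (1). Below, derivatives of $t\mapsto s_t$ are taken in $L_2$.

**Theorem 3.** *Assume Hypotheses 1–4 in the Hellinger case, with $\Theta\subset\mathbb R^d$.*

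*(a) If $t\mapsto s_t$ is differentiable at an interior point $\theta$, then the limit in (1) exists, and*

$$\Lambda_\theta^*(0)=-\log\inf_{\alpha\in\mathbb R^d}Z(\langle\alpha,\nabla s_\theta\rangle)\le I(\theta).\tag{7}$$

*(b) Suppose that $t\mapsto\mathscr A(g,f_t)$ has a unique maximizer $\theta_g$, which is interior, and that $t\mapsto s_t$ is twice continuously differentiable near $\theta_g$. Suppose also that the Hessian $H$ of $\mathscr A(g,f_t)$ at $\theta_g$ is negative definite and that $\Gamma=\int\nabla s_{\theta_g}\nabla s_{\theta_g}^{\top}$ is nonsingular. Then $I(\theta)=\Lambda_\theta^*(0)$ in a neighborhood of $\theta_g$, and*

$$I(\theta)=2(\theta-\theta_g)^\top H\Gamma^{-1}H(\theta-\theta_g)+o(|\theta-\theta_g|^2).\tag{8}$$

**Remark 2.** Part (b) does not require $\Lambda_\theta$ to be differentiable. If $g=f_{\theta_g}$, differentiating $\|s_t\|_2^2=1$ twice gives $H=-\Gamma$. The matrix of the quadratic form in (8) is then one half of the Fisher information $4\Gamma$. This is the local efficiency property of [4], and no exponential moment of the score is needed.

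Far from $\theta_g$, the rate behaves quite differently.

**Theorem 4.** *Assume Hypotheses 1–4 in the Hellinger case.*

*(a) If $2\le\mathrm{KL}(f_\theta,g)<\infty$ and $0<\epsilon\le1$, there is $t\in\Theta$ with*

$$\|s_t-s_\theta\|_2\le2\epsilon\qquad\text{and}\qquad I(t)\le1+\log\big(\mathrm{KL}(f_\theta,g)/\epsilon^2\big).$$

*(b) Let $f_\theta$, $\theta\in\mathbb R^d$, be the normal density with mean $\theta$ and identity covariance, and let $g=f_0$. As $|\theta|\to\infty$,*

$$I(\theta)=1+\log\frac{|\theta|^2}2+o(1),\qquad\text{whereas}\qquad\Lambda_\theta^*(0)\to0.$$

**Remark 3.** In (b), the sample mean has rate $|\theta|^2/2$. The model lies outside the hypotheses of [3], so the result does not contradict that paper. It shows that $\Lambda_\theta^*(0)$ cannot serve as the rate function once those hypotheses are removed.

## 3. Proofs

**Proof of Proposition 1.** (i) Let $P$ be the law of $X_1$ and $\mu_n$ the empirical measure. Put $\delta_n=(\underline b_nn^{-1/m})^{1/2}$, so that $\delta_n/\underline b_n\to0$ and $n\delta_n^m\to\infty$. Choose integers $k_n$ with $k_n\delta_n\to\infty$ and $k_n^m=o(n)$.

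Divide $Q_n=[-k_n\delta_n,k_n\delta_n)^m$ into cubes of side $\delta_n$, and add $Q_n^c$ as one more cell. The number of cells is $N_n=o(n)$. Almost surely, cells with $P(C)=0$ contain no observations. Summing over the other cells, define

$$\bar g_n=\sum_C\frac{\mu_n(C)}{P(C)}\,g1_C,\qquad R_n=\mathrm{KL}(\bar g_n,g)=\sum_C\mu_n(C)\log\frac{\mu_n(C)}{P(C)}.$$

A vector of cell counts for which $R_n=a$ has probability at most $e^{-na}$ ([17], Section 2.1). There are at most $\binom{n+N_n}{N_n}=e^{o(n)}$ vectors of counts. Hence $\mathbf P_g(R_n>r)\le e^{-nr+o(n)}$. It suffices to show that, for large $n$, $R_n\le r$ implies $\operatorname{dist}(g_n,\mathscr D_r)\le\eta$.

Fix a sample with $R_n\le r$. Write $K_b=b^{-m}K(\cdot/b)$, $u=K_{b_n}*\bar g_n$ and $v=K_{b_n}*g$. Then $\mathrm{KL}(u,v)\le r$. Let

$$\omega_n=\sup_{|z|\le\sqrt m\,\delta_n/\underline b_n}\|K(\cdot-z)-K\|_1,\qquad\tau_n=\sup_{0<b\le\bar b_n}\tfrac12\|K_b*g-g\|_1.$$

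Both are deterministic and tend to zero. Since $\mu_n$ and $\bar g_n$ give each cell the same mass, (2) yields

$$\|g_n-u\|_1\le\omega_n+2\int_{Q_n^c}\bar g_n\le\omega_n+\frac2L\big(r+e^LP(Q_n^c)\big).$$

It remains to change the reference density from $v$ to $g$. Let $\chi=(1-g/v)_+$ on $\{v>0\}$ and $\chi=0$ elsewhere, and put $\tau=\int\chi v=\frac12\|v-g\|_1\le\tau_n$. Consider the Markov operator

$$Tw=(1-\chi)w+\frac{(g-v)_+}{\tau}\int\chi w,$$

interpreted as the identity if $\tau=0$. We have $Tv=\min(g,v)+(g-v)_+=g$, so $Tu\in\mathscr D_r$. By (2),

$$\|Tu-u\|_1\le2\int\chi u\le\frac2L(r+e^L\tau_n).$$

Thus $\operatorname{dist}(g_n,\mathscr D_r)\le4r/L+o(1)$, with a deterministic error term. Taking $L$ large proves (i).

(ii) Assume $\mathrm{KL}(p,g)<\infty$, and let $E_n=\{\|g_n-p\|_1<\eta\}$. Apply (i) with $p$ as the true density and with a small $r>0$. By Pinsker's inequality, $\mathbf P_p(E_n)\to1$. For $\epsilon>0$, the event

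$$E_n'=\Big\{\sum_{i\le n}\log(p/g)(X_i)\le n(\mathrm{KL}(p,g)+\epsilon)\Big\}$$

also has $\mathbf P_p$-probability tending to one. The claim follows from

$$\mathbf P_g(E_n)\ge e^{-n(\mathrm{KL}(p,g)+\epsilon)}\,\mathbf P_p(E_n\cap E_n').\qquad\square$$

Call a set $\mathscr U$ of nonnegative functions *uniformly integrable* if $\sup_{u\in\mathscr U}\int(u-Lg)_+\to0$ as $L\to\infty$. A single integrable function vanishing off $S$ has this property. So does $\mathscr D_r$, because $\int_{\{p>Lg\}}p\le(r+1)/\log L$ for $p\in\mathscr D_r$ and $L>1$. By dominated convergence applied to $\min(p_k,Lg)$,

$$p_k\in\mathscr D_r,\quad p_k\to0\text{ a.e. on }B\quad\Longrightarrow\quad\int_Bp_k\to0.\tag{9}$$

**Lemma 2.** *The affinity has the following properties.*

*(a) It is nondecreasing in each argument, and $|\mathscr A(u,v)-\mathscr A(u,v')|\le\mathscr A(u,|v-v'|)$. It is uniformly continuous on $L_1$-bounded sets. Consequently, $\Delta(p,\theta)$ is uniformly continuous in $(p,f_\theta)\in\mathscr D\times\mathfrak F$.*

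*(b) If $p\in\mathscr D$, $v\ge0$ and $\int v\le1$, then $\mathscr A(p,v)\le1$, with equality exactly when $v=p$.*

*(c) If $\mathscr U$ is uniformly integrable, $v_k\ge0$, $\int v_k\le2$ and $v_k\to0$ a.e., then $\sup_{u\in\mathscr U}\mathscr A(u,v_k)\to0$.*

*(d) Assume Hypothesis 2. For uniformly integrable $\mathscr U$ and $\eta>0$, there are $t_1,\dots,t_k\in\Theta$ such that*

$$\min_j\ \sup_{u\in\mathscr U}\mathscr A(u,|f_t-f_{t_j}|)\le\eta\qquad\text{for all }t\in\Theta.$$

**Proof.** The behavior of $\gamma$ at $0$ and $\infty$ gives, for each $\epsilon>0$, a constant $C_\epsilon$ with

$$M(y,z)\le\min\{\epsilon y+C_\epsilon z,\ C_\epsilon y+\epsilon z\}.\tag{10}$$

In each variable, $M$ is continuous, nonnegative and concave, and it vanishes at zero. It is therefore nondecreasing and subadditive in each variable. Together with (10), this proves (a).

For (b), a supergradient $\sigma$ of $\gamma$ at $1$ lies in $(0,1)$. Strict concavity gives $M(y,z)\le\sigma y+(1-\sigma)z$, with equality exactly when $y=z$. Now integrate.

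For (c), the functions $(M(g,v_k)-\epsilon v_k)_+$ are bounded by $C_\epsilon g$ and tend to zero a.e. Since $\epsilon$ is arbitrary, $\mathscr A(g,v_k)\to0$. For $L\ge1$, subadditivity, concavity and (10) give

$$\mathscr A(u,v_k)\le L\mathscr A(g,v_k)+C_\epsilon\int(u-Lg)_++2\epsilon.$$

Take the supremum over $u$, and let $k\to\infty$, $L\to\infty$ and $\epsilon\downarrow0$, in that order.

If (d) failed, there would be a sequence with $\sup_u\mathscr A(u,|f_{t_i}-f_{t_j}|)>\eta$ for all $i\ne j$. Along a subsequence converging a.e., consecutive differences tend to zero a.e. This contradicts (c). $\square$

The next lemma takes the place of compactness of $\Theta$.

**Lemma 3.** *Assume Hypotheses 1–3. If $p_k\in\mathscr D_r$ and $\Delta(p_k,\theta_k)\to0$, then along a subsequence $\theta_k$ converges to some $\theta\in\Theta$ and $\Delta(p_k,\theta)\to0$.*

**Proof.** By Lemma 2(a), only the existence of a convergent subsequence needs proof. We may thus assume that $\Theta$ is not compact. We pass to subsequences without changing notation.

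By Hypothesis 2, $f_{\theta_k}\to cf_\theta$ a.e. If $c=1$, Scheffé's theorem and Hypothesis 1 give $\theta_k\to\theta$. Suppose that $c<1$. By Lemma 2(a,c),

$$\sup_t\mathscr A(p_k,f_t)=\mathscr A(p_k,cf_\theta)+o(1).\tag{11}$$

Hence the nonnegative functions $M(p_k,f_\theta)-M(p_k,cf_\theta)$ tend to zero in $L_1$, and along a subsequence a.e.

For $z>0$, the map $y\mapsto M(y,z)-M(y,cz)$ vanishes at zero and is strictly increasing. Indeed, if $c>0$, its right derivative at $y>0$ is $\gamma_+'(y/z)-\gamma_+'(y/(cz))>0$. If $c=0$, the map is $z\gamma(y/z)$. It follows that $p_k\to0$ a.e. on $\{f_\theta>0\}$. By (9) and (10), $\mathscr A(p_k,f_\theta)\to0$. Then (11) gives $\sup_t\mathscr A(p_k,f_t)\to0$.

Choose a countable dense subset $\{f_{t_j}\}$ of $\mathfrak F$. Along a diagonal subsequence, $M(p_k,f_{t_j})\to0$ a.e. for every $j$. Thus $p_k\to0$ a.e. on $B=\bigcup_j\{f_{t_j}>0\}$. The set $B^c$ is null for every $f_t$. By Hypothesis 3 it is null for $g$, and so for every $p_k$. Now (9) gives $\int p_k\to0$, a contradiction. $\square$

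Let $\mathscr E$ be the set of nonnegative integrable $u$ that vanish off $S$ and for which $u\log(u/g)$ is integrable. We write $\mathrm{KL}(u,g)=\int u\log(u/g)$ for $u\in\mathscr E$, whatever the mass of $u$.

**Lemma 4.** *Assume Hypothesis 2. Let $u_0,u_1\in\mathscr E$ and $\pi\in[0,1]$ satisfy $(1-\pi)\int u_0+\pi\int u_1=1$. For each $\eta>0$ there is $p\in\mathscr D$ with*

$$\mathrm{KL}(p,g)=(1-\pi)\mathrm{KL}(u_0,g)+\pi\,\mathrm{KL}(u_1,g),$$

$$\sup_t\big|\mathscr A(p,f_t)-(1-\pi)\mathscr A(u_0,f_t)-\pi\mathscr A(u_1,f_t)\big|\le\eta.$$

**Proof.** Take $t_1,\dots,t_k$ from Lemma 2(d), with $\mathscr U=\{u_0+u_1\}$ and tolerance $\eta/2$. By (3), there is a splice $p$ for which the mass, the information, and the affinities with $f_{t_1},\dots,f_{t_k}$ are exactly the required convex combinations. Each of $p,u_0,u_1$ is at most $u_0+u_1$. So replacing $t$ by a suitable $t_j$ changes each of the three affinities by at most $\eta/2$. $\square$

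**Proof of Theorem 1: Upper Bound.** Let $F$ be closed and $0\le r<\inf_FI$. There is $\delta>0$ such that $\Delta\ge\delta$ on $\mathscr D_r\times F$. Otherwise Lemma 3 would give $\theta\in F$ and $p_k\in\mathscr D_r$ with $\Delta(p_k,\theta)\to0$, so that $I(\theta)\le r$.

By uniform continuity, there is $\eta>0$ such that $\Delta(p,\theta)\ge\delta/2$ whenever $\theta\in F$ and $\operatorname{dist}(p,\mathscr D_r)\le\eta$. Once $\epsilon_n<\delta/2$,

$$\{\hat\theta_n\in F\}\subset\{\operatorname{dist}(g_n,\mathscr D_r)>\eta\}.$$

Apply Proposition 1(i) and let $r\uparrow\inf_FI$.

To see that $I$ is good, suppose that $I(\theta_k)\le r$. Choose $p_k\in\mathscr D_{r+1/k}$ with $\Delta(p_k,\theta_k)\le1/k$. By Lemma 3, a subsequence of $\theta_k$ converges to a point with $I(\theta)\le r$.

Finally, $\Delta(f_\theta,\theta)=0$ by Lemma 2(b), so $I(\theta)\le\mathrm{KL}(f_\theta,g)$. The description of the zeros of $I$ follows from Pinsker's inequality and the continuity of $\Delta$. $\square$

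**Proof of Theorem 1: Lower Bound.** Let $G\neq\Theta$ be open, and let $\theta\in G$ satisfy $I(\theta)<\infty$. We first show that, for some $\beta>0$,

$$\sup_{t\notin G}\mathscr A(f_\theta,f_t)\le1-3\beta.\tag{12}$$

If not, there are $t_k\notin G$ with $\mathscr A(f_\theta,f_{t_k})\to1$ and $f_{t_k}\to v$ a.e., where $\int v\le1$. By Hypothesis 3, the set $\{f_\theta\}$ is uniformly integrable, so Lemma 2 gives $\mathscr A(f_\theta,v)=1$ and then $v=f_\theta$. Scheffé's theorem implies $t_k\to\theta$, which is impossible.

The densities

$$q_L=\frac{\min(f_\theta,Lg)}{\int\min(f_\theta,Lg)}\tag{13}$$

have $\mathrm{KL}(q_L,g)<\infty$ and converge to $f_\theta$ in $L_1$. By (12), we can fix $q=q_L$ such that $\mathscr A(q,f_\theta)-\mathscr A(q,f_t)\ge\beta$ for all $t\notin G$.

Let $\pi\in(0,1)$ and $\delta=\pi\beta/4$. By (4), there is $p_0\in\mathscr D$ with $\Delta(p_0,\theta)\le\delta$ and $\mathrm{KL}(p_0,g)\le I(\theta)+\pi$. Apply Lemma 4 with $u_0=p_0$, $u_1=q$ and $\eta=\delta$. The resulting density $p$ satisfies

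$$\Delta(p,t)\ge\mathscr A(p,f_\theta)-\mathscr A(p,f_t)\ge\pi\beta-3\delta=\delta,\qquad t\notin G.$$

Hence there is an $L_1$ ball about $p$ on which $\inf_{t\notin G}\Delta(\cdot,t)\ge\delta/2$. For large $n$, we have $\hat\theta_n\in G$ whenever $g_n$ lies in this ball. By Proposition 1(ii),

$$\liminf_n\frac1n\log \mathbf P_g(\hat\theta_n\in G)\ge-(1-\pi)(I(\theta)+\pi)-\pi\,\mathrm{KL}(q,g).$$

The density $q$ does not depend on $\pi$. Let $\pi\downarrow0$ and optimize over $\theta\in G$. $\square$

For Theorem 2 we need a duality formula. Let $\Phi(x,y)$ be measurable in $x$ and continuous in $y\ge0$. Assume that $\Phi(x,0)=0$ and that $|\Phi(x,y)|\le Cy+w(x)$ for some $w\in L_1$. Put

$$\Lambda[\Phi]=\sup_{p\in\mathscr D}\Big\{\int\Phi(x,p(x))\,dx-\mathrm{KL}(p,g)\Big\}.$$

These conditions hold for $\Phi_{\theta,\nu}$. They also hold for $\Phi(x,y)=h(x)\sqrt y$ with $h\in L_2$, in which case we write $\Lambda[h]$.

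**Lemma 5.** *For such $\Phi$,*

$$-\Lambda[\Phi]=\max_{\kappa\in\mathbb R}\Big\{\kappa-\int_S\sup_{y\ge0}\Big[\Phi(x,y)+\kappa y-y\log\frac y{g(x)}\Big]dx\Big\}.$$

**Proof.** For $z\ge0$, let $V(z)$ be the infimum of $\mathrm{KL}(u,g)-\int\Phi(x,u)\,dx$ over $u\in\mathscr E$ with $\int u=z$. It is finite, because $u=zg$ is admissible and $\mathrm{KL}(u,g)\ge z\log z$. It is convex by (3), so it has a subgradient at $1$. Therefore

$$-\Lambda[\Phi]=V(1)=\max_\kappa\inf_{z\ge0}\{V(z)-\kappa(z-1)\}=\max_\kappa\Big\{\kappa-\sup_{u\in\mathscr E}\int_S\Big[\Phi(x,u)+\kappa u-u\log\frac ug\Big]dx\Big\}.$$

It remains to move the supremum inside the integral. Enumerate the nonnegative rationals as $\xi_1=0,\xi_2,\dots$. Let $u_N(x)$ be the first of $\xi_1g(x),\dots,\xi_Ng(x)$ that maximizes the bracket. Then $u_N\in\mathscr E$. The corresponding integrands are nonnegative and increase to the pointwise supremum, so monotone convergence applies. $\square$

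**Proof of Theorem 2.** By Lemma 5, formula (5) is equivalent to

$$I(\theta)=\sup_\nu\{-\Lambda[\Phi_{\theta,\nu}]\}.\tag{14}$$

If $\Delta(p,\theta)\le\delta$, then $-\Lambda[\Phi_{\theta,\nu}]\le\mathrm{KL}(p,g)+\delta\nu(\Theta)$. So the right side of (14) is at most $I(\theta)$. It is nonnegative, as $\nu=0$ shows.

Conversely, let $0\le r<I(\theta)$. By (4), there is $\delta>0$ with $\Delta(p,\theta)>2\delta$ on $\mathscr D_r$. By Lemma 2(d), there are $t_1,\dots,t_k$ such that the differences

$$d_j(p)=\mathscr A(p,f_{t_j})-\mathscr A(p,f_\theta)$$

satisfy $\max_jd_j(p)>\delta$ on $\mathscr D_r$. The set

$$\{(\mathrm{KL}(p,g),d_1(p),\dots,d_k(p)):p\in\mathscr D\cap\mathscr E\}$$

is convex by (3), and it is disjoint from $(-\infty,r]\times(-\infty,\delta]^k$. Separating these two sets gives $\lambda_0,\dots,\lambda_k\ge0$, not all zero, with

$$\lambda_0\mathrm{KL}(p,g)+\sum_{j\ge1}\lambda_jd_j(p)\ge\lambda_0r+\delta\sum_{j\ge1}\lambda_j,\qquad p\in\mathscr D\cap\mathscr E.$$

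For large $L$, the density (13) has $d_j(q_L)<\delta$ for all $j$. This forces $\lambda_0>0$. The measure $\nu$ with mass $\lambda_j/\lambda_0$ at $t_j$ then satisfies $-\Lambda[\Phi_{\theta,\nu}]\ge r$. This proves (14).

For the Hellinger case, we first check that

$$\Psi(y)=\max_{v\ge0}\{yv+v^2-2v^2\log v\}.\tag{15}$$

The value at $v=0$ is zero. A positive critical point solves $y=4v\log v$ and gives the value $v^2(1+2\log v)$, which is nonnegative exactly when $v\ge e^{-1/2}$. Such a point exists exactly when $y\ge-2e^{-1/2}$, and then $\log v=W(y/4)$. This proves (15).

Substituting $y=e^{\kappa-1}g(x)v^2$ in Lemma 5 gives

$$-\Lambda[h]=\max_\kappa\big\{\kappa-e^{\kappa-1}Z(e^{(1-\kappa)/2}h)\big\}.$$

Any cone $\mathscr C\subset L_2$ is invariant under positive scaling. Hence

$$\sup_{h\in\mathscr C}\{-\Lambda[h]\}=\sup_{h\in\mathscr C}\sup_\kappa\{\kappa-e^{\kappa-1}Z(h)\}=-\log\inf_{h\in\mathscr C}Z(h).\tag{16}$$

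Taking $\mathscr C=\mathscr C_\theta$ and using (14), we obtain (6). $\square$

We record some properties of $\Psi$. By (15), it is convex. Taking $v=1$ in (15) gives a lower bound, and the inequality $\log v\ge1-1/v$ gives an upper bound:

$$1+y\le\Psi(y)\le(1+y/2)^2.\tag{17}$$

Since $W(y)=y-y^2+O(y^3)$ at zero and $W(y)\sim\log y$ at infinity,

$$\Psi(y)=1+y+\frac{y^2}8+O(y^3)\quad(y\to0),\qquad\Psi(y)\sim\frac{y^2}{8\log y}\quad(y\to\infty).\tag{18}$$

**Proof of Theorem 3.** (a) For $h\in L_2$, the functional $F(p)=\int h\sqrt p$ is bounded and uniformly continuous on $\mathscr D$. We claim that

$$\frac1n\log \mathbf E_ge^{nF(g_n)}\to\Lambda[h].$$

The lower bound follows from Proposition 1(ii). For the upper bound, note that $F\le\Lambda[h]+r$ on $\mathscr D_r$. Proposition 1(i) therefore gives, for $\epsilon>0$,

$$\mathbf P_g\big(F(g_n)>\Lambda[h]+r+\epsilon\big)\le e^{-nr+o(n)}.$$

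Apply this with $r=0,\epsilon,2\epsilon,\dots$. Finitely many values cover the range of $F$, so the upper limit is at most $\Lambda[h]+2\epsilon$. The claim follows.

Thus $\Lambda_\theta(\alpha)=\Lambda[\langle\alpha,\nabla s_\theta\rangle]$, and (16) gives the equality in (7). Next, $\langle\alpha,\nabla s_\theta\rangle$ is the $L_2$ limit of $(s_\theta-s_{\theta-\epsilon\alpha})/\epsilon\in\mathscr C_\theta$ as $\epsilon\downarrow0$. Also $|\Lambda[h]-\Lambda[h']|\le\|h-h'\|_2$. By (14), $-\Lambda_\theta(\alpha)\le I(\theta)$ for every $\alpha$.

(b) We first prove (8) with $\Lambda_\theta^*(0)$ in place of $I(\theta)$. It suffices to consider sequences $\theta_k=\theta_g+a_k\zeta_k$, where $a_k\downarrow0$ and the unit vectors $\zeta_k$ converge to some $\zeta$.

By (17) and (18), $\Psi(y)=1+y+y^2R(y)$, where $R$ is bounded and continuous and $R(0)=1/8$. The functions $h_k=\langle\alpha,\nabla s_{\theta_k}\rangle$ vanish off $S$ and converge in $L_2$. Therefore

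$$\frac{Z(a_kh_k)-1}{a_k^2}=\frac1{a_k}\int h_k\sqrt g+\int_Sh_k^2\,R\Big(\frac{a_kh_k}{\sqrt g}\Big)\longrightarrow\alpha^\top H\zeta+\frac18\alpha^\top\Gamma\alpha.$$

The left side is finite and convex in $\alpha$, so the convergence is locally uniform ([18], Theorem 10.8). Since $\Gamma$ is positive definite, convexity also implies that the infima over $\alpha$ converge. Their limit is $-2\zeta^\top H\Gamma^{-1}H\zeta$. The expansion now follows from (7). In particular, $\Lambda_\theta^*(0)\to0$ as $\theta\to\theta_g$.

Choose a closed ball $B\subset\operatorname{int}\Theta$ about $\theta_g$ on which $s_t$ is twice continuously differentiable and the Hessian of $\mathscr A(g,f_t)$ is uniformly negative definite. By Lemma 3 and the uniqueness of $\theta_g$, we have $\inf_{t\notin B}\Delta(g,t)>0$.

Recall that $\|\sqrt p-\sqrt g\|_2^2\le\mathrm{KL}(p,g)$. Hence there is $r_0>0$ such that, for every $p\in\mathscr D_{r_0}$, the function $t\mapsto\mathscr A(p,f_t)$ is concave on $B$ and attains its global maximum in $B$. Consequently,

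$$\Delta(p,\theta)\le\operatorname{diam}(B)\,\Big|\int\nabla s_\theta\sqrt p\,\Big|,\qquad p\in\mathscr D_{r_0},\ \theta\in B.\tag{19}$$

Fix $\theta\in B$ with $\Lambda^*_\theta(0)<r_0$, and put

$$J(z)=\inf\Big\{\mathrm{KL}(p,g):p\in\mathscr D,\ \int\nabla s_\theta\sqrt p=z\Big\},\qquad z\in\mathbb R^d.$$

This function is proper, it is convex by (3), and its conjugate is $\Lambda_\theta$. Thus $\Lambda_\theta^*$ is the lower semicontinuous hull of $J$ ([18], Theorem 12.2). For $\Lambda_\theta^*(0)<r<r_0$, there are therefore $p_k\in\mathscr D_r$ with $\int\nabla s_\theta\sqrt{p_k}\to0$. By (19), $I(\theta)\le r$. Together with (7), this gives $I(\theta)=\Lambda^*_\theta(0)$. $\square$

**Proof of Theorem 4.** (a) Let $D=\mathrm{KL}(f_\theta,g)$ and $a(t)=\mathscr A(f_\theta,f_t)+\epsilon\mathscr A(g,f_t)$. We prove the stronger statement that $a$ has a maximizer and that

$$I(t)\le1+\log(D/\epsilon^2)\qquad\text{for every maximizer }t\text{ of }a.\tag{20}$$

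Put $w=1/D\le1/2$, and define $\pi$ by $\pi/(1-\pi)=\epsilon^2w/(1-w)$. Then $\epsilon^2w\le\pi\le w$. Apply Lemma 4 to

$$u_0=\frac w{1-\pi}f_\theta,\qquad u_1=\frac{1-w}\pi g.$$

We obtain densities $p_k$ such that $\mathscr A(p_k,f_t)\to\sqrt{w(1-\pi)}\,a(t)$ uniformly in $t$, and

$$\mathrm{KL}(p_k,g)=wD+w\log\frac w{1-\pi}+(1-w)\log\frac{1-w}\pi\le1+\log\frac D{\epsilon^2}.$$

Lemma 3, applied to $p_k$ and a maximizing sequence for $a$, shows that a maximizer exists. Every maximizer $t$ has $\Delta(p_k,t)\to0$, which proves (20).

Finally, $a(t)\ge a(\theta)$ gives

$$\tfrac12\|s_t-s_\theta\|_2^2\le\epsilon\int(s_t-s_\theta)\sqrt g\le\epsilon\|s_t-s_\theta\|_2.$$

(b) Here $\mathscr A(f_\mu,f_t)=e^{-|t-\mu|^2/8}$ and $\mathrm{KL}(f_\mu,g)=|\mu|^2/2$. Write $\theta=\rho\zeta$ with $|\zeta|=1$, and let $D=\rho^2/2$.

*Upper bound for $I$.* For large $\rho$, continuity allows us to choose $z>0$ such that

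$$\rho=\tfrac\sigma2(1+\tanh z),\qquad\text{where }\sigma=4\sqrt{z/\tanh z}.$$

As $\rho\to\infty$, we have $z\to\infty$ and $\sigma/\rho\to1$. Let $\mu=\sigma\zeta$. Write $t=(\sigma/2+8y/\sigma)\zeta+t_\perp$, with $t_\perp$ orthogonal to $\zeta$. Then

$$\log\big(\mathscr A(f_\mu,f_t)+\mathscr A(g,f_t)\big)=\text{const}-\frac{|t_\perp|^2}8-\frac{8y^2}{\sigma^2}+\log\cosh y.$$

The ratio $\tanh y/y$ decreases strictly on $(0,\infty)$ and equals $16/\sigma^2$ at $y=z$. So the global maxima occur at $t_\perp=0$, $y=\pm z$. One of these points is $\theta$. By (20), applied to $\mu$ with $\epsilon=1$,

$$I(\theta)\le1+\log(\sigma^2/2)=1+\log D+o(1).$$

*Lower bound for $I$.* In (6), take $h=\lambda(s_\theta-s_0)$ with $\lambda=2e^{-1/2}$. Then $Z(h)=\mathbf E_g\psi(\ell)$, where $\ell=f_\theta/g$ and $\psi(y)=\Psi(\lambda(\sqrt y-1))$.

For $y\le1$ we have $\psi(y)\le\sqrt y$, because $\Psi$ is convex, $\Psi(-\lambda)=0$ and $\Psi(0)=1$. For $y\ge1$, (17) gives $\psi(y)\le y$. By (18), $\psi(y)\sim y/(e\log y)$ as $y\to\infty$. Hence, for fixed $\delta\in(0,1)$,

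$$Z(h)\le \mathbf E_g\sqrt\ell+\mathbf P_{f_\theta}\big(\log\ell\le(1-\delta)D\big)+\frac{1+o(1)}{e(1-\delta)D}.$$

The first term equals $e^{-D/4}$. Under $f_\theta$, the variable $\log\ell$ is normal with mean $D$ and variance $2D$, so the second term is at most $e^{-\delta^2D/4}$. Since $\delta$ is arbitrary, $I(\theta)\ge1+\log D-o(1)$.

*The exponent $\Lambda_\theta^*(0)$.* Let $\mu=\theta+\zeta$ and $c=\rho e^{(1-\rho^2)/8}$. Let $p$ be the density proportional to

$$(s_0+cs_\mu)^2=g+2ce^{-|\mu|^2/8}f_{\mu/2}+c^2f_\mu.$$

Then $\int\nabla s_\theta\sqrt p$ is proportional to $(-\rho e^{-\rho^2/8}+ce^{-1/8})\zeta=0$. Thus $\Lambda_\theta(\alpha)\ge-\mathrm{KL}(p,g)$ for all $\alpha$. By convexity of $\mathrm{KL}(\cdot,g)$,

$$0\le\Lambda_\theta^*(0)\le\mathrm{KL}(p,g)\le(2c+c^2)\frac{(\rho+1)^2}2\to0.\qquad\square$$

## 4. Concluding Remarks

Under Hypotheses 1–4, a single rate function governs the upper and lower large deviation bounds of a minimum divergence estimator. For bounded, strictly convex divergences, this answers the question in [3] about large deviations for other divergences and noncompact parameter spaces.

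For the MHDE, formulas (6) and (7) show what the estimating equation loses. It compares $\theta$ only with its infinitesimal neighbors, whereas the cone $\mathscr C_\theta$ compares it with every competitor.

The proof of Theorem 4 also explains the logarithmic growth. Let $D=\mathrm{KL}(f_\theta,g)$. A fraction $1/D$ of the sample can imitate $f_\theta$ at an information cost of about one. At a further cost of about $\log D$, the rest of the sample can cluster so tightly that its affinity with the model is equally small.

We have not treated unbounded divergences. They require conditions linking the kernel to the model, since the criterion can otherwise be identically infinite. Bandwidths for which $nb_n^m$ stays bounded, and asymptotics finer than the logarithmic scale, also lie outside our results.
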